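# Reproducible PAC$^m$-Bayes

Claude

*Autonomous unpublished manuscript*

### Finite-Sample Error Bars in the Misspecified Bayesian Regime

**Abstract.** Under misspecification, two Bayesian posteriors fit to independent samples from one source can be nearly certain of opposite conclusions, and no fixed temperature prevents this. We show that the interchange of logarithm and average behind the PAC$^m$ loss gives a remedy. For any model and prior, the resulting posterior is stable under reweighting of the data, and its covariance bounds the sandwich covariance with a sharp universal constant. After one random reweighting, and at one universal temperature, its credible intervals cover its sampling median at the nominal level, for every sample size and data distribution. A square-root version keeps the usual rates of contraction. For bounded log-likelihoods, $m=2$ already gives these stability and coverage guarantees, up to a logarithmic factor in the temperature.

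## 1 INTRODUCTION

Two laboratories each toss the same fair coin $10^4$ times. Both use a model in which heads has probability $1/3$ or $2/3$, with a uniform prior. About 43% of the time, each ends up more than 99.9% certain of the answer that the other rejects. More data make this worse, and tempering only delays it.

The same behavior occurs in phylogenetics (Yang and Zhu, 2018) and in model selection generally (Huggins and Miller, 2023). Its milder form is that a misspecified posterior can be much narrower than the sampling distribution of its own mean (Kleijn and van der Vaart, 2012).

Morningstar, Alemi and Dillon (2022) addressed overconfident *prediction* by replacing an average of log-likelihoods with the logarithm of an average of $m$ likelihoods. They left *inference* aside, doubting that asymptotics and regularity conditions suit modern models. This paper shows that the spread of their posterior has a frequentist meaning that needs neither. Our contributions are:

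1. We prove a sharp stability inequality for log-average posteriors. It bounds the sandwich covariance by the posterior covariance on every data set.
2. We prove Gaussian concentration for randomly weighted data sets. This turns stability into finite-sample variance, reproducibility and coverage guarantees.
3. We extend these guarantees to every $m\ge2$ for bounded log-likelihoods. The safe inverse temperature rises from order $n^{-1/2}$ at $m=1$ to at least order $1/\log n$.
4. We show that a stable posterior can still contract at the usual rates, that the log-average is the smallest change to the ELBO that gives stability, and that the random weights cannot be dropped.

## 2 POSTERIOR SPREAD AND SAMPLING SPREAD

Take a model $p(x|\theta)$, $\theta\in\mathcal T$, and a prior $r$. We assume throughout that $p(x|\cdot)$ is positive and bounded for each $x$. The bound may depend on $x$, and it enters none of our constants. Spaces are standard Borel, and we pass over routine measurability.

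A *weighted data set* is a finite measure $M=\sum_i w_i\delta_{x_i}$ with $w_i\ge0$. Ordinary data have unit weights. A *rule* maps $M$ to a distribution $q_M$ on $\mathcal T$. For a vector-valued function $g$ of the parameter, the rule reports the estimate $\mu=\mathbb E_{q_M}[g]$ and the uncertainty $\operatorname{Cov}_{q_M}[g]$.

We compare this uncertainty with two benchmarks. The first is the *sampling covariance* $\operatorname{Cov}[\mu]$ over repetitions of the experiment. The second is its empirical counterpart, the infinitesimal jackknife:

$$\mathsf{IJ}[g]=\sum_{i=1}^n\frac{\partial\mu}{\partial w_i}\frac{\partial\mu}{\partial w_i}^{\!\top}\bigg|_{w=1}.$$

For a maximum likelihood estimator this formula is the sandwich estimator. Centering the derivatives, as is often done, only makes it smaller.

## 3 STABILITY

Write $M_x$ for the mass of $M$ at $x$, and set

$$d(M,M')^2=\sum_x\Big(\sqrt{M_x}-\sqrt{M'_x}\Big)^2,\qquad \mathsf J[q,q']=\mathsf{KL}[q;q']+\mathsf{KL}[q';q].$$

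We call a rule **$\kappa$-stable** if $\mathsf J[q_M,q_{M'}]\le\kappa\,d(M,M')^2$ for all $M,M'$. In particular, adding one observation, however extreme, then moves the posterior by at most $\kappa$ nats.

For $\alpha,\beta>0$, define the **log-average posterior**

$$q_M=\arg\min_q\Big\{-\beta\sum_i w_i\log\mathbb E_{q}\big[p(x_i|\Theta)^\alpha\big]+\mathsf{KL}[q;r]\Big\}.\tag{1}$$

With $\alpha=1$ and unit weights, this is the PAC$^m$ posterior at $m=\infty$. The minimizer exists and is unique, because the objective is strictly convex and lower semicontinuous, and KL sublevel sets are weakly compact in $L^1(r)$.

**Theorem 1.** *For every model, prior and $\alpha,\beta>0$:*

*(a) The rule (1) is $\beta$-stable. This remains true if $q$ is restricted to a fixed closed convex family containing a member of finite KL divergence from $r$.*

*(b) For every unit-weight data set and every $g\in L^2(r)$,*
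$$\mathsf{IJ}[g]\preceq\tfrac\beta4\operatorname{Cov}_{q_M}[g].$$

*Neither constant can be lowered.*

*Proof.* See Appendix C.1. *Sketch:* add the optimality conditions of two data sets and apply the AM–GM inequality to each observation. ∎

So for $\beta\le4$ the posterior covariance dominates the sandwich covariance, in any dimension and with no tuning.

## 4 REPRODUCIBLE PAC$^m$-BAYES

Theorem 1 concerns reweighting the observed data. A repetition of the experiment replaces all of the data, and is typically at distance of order $\sqrt n$. One random reweighting connects the two. Let

$$M=\sum_{i=1}^n Z_i^2\,\delta_{X_i},\qquad Z_i\overset{\text{iid}}\sim\mathsf{Normal}(0,1)\ \text{ independent of the data}.\tag{2}$$

The weights have mean one and are drawn once, before training. Probabilities below are over both the data and the weights.

For $0<a<b<1$, put
$$j(a,b)=(b-a)\log\frac{b(1-a)}{a(1-b)}.$$
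For a real function $g$, let $\hat\gamma$ be its smallest median under $q_M$. Its equal-tailed credible interval of level $1-2a$ is
$$I_a=\{t:\ q_M(g\le t)>a,\ \ q_M(g\ge t)>a\}.$$

Our main result is the following.

**Theorem 2.** *Let $X_1,\dots,X_n$ be independent with arbitrary laws, and let $M$ be given by (2). Take any $\kappa$-stable rule, such as (1) with $\kappa=\beta$.*

*(a) (Variance.) Whenever the right side is finite,*
$$\operatorname{Cov}\big[\mathbb E_{q_M}g\big]\preceq\kappa\,\mathbb E\big[\operatorname{Cov}_{q_M}g\big].$$

*(b) (Reproducibility.) For every hypothesis $A\subseteq\mathcal T$ and all $0<a<b<1$,*
$$\sqrt{2\log\frac1{\Pr(q_M(A)\le a)}}+\sqrt{2\log\frac1{\Pr(q_M(A)\ge b)}}\ \ge\ \sqrt{\frac{j(a,b)}\kappa}.$$
*In particular, the product of the two probabilities is at most $e^{-j(a,b)/(4\kappa)}$.*

*(c) (Coverage.) Let $\gamma$ be a fixed number with $\Pr(\hat\gamma\le\gamma)\ge\pi$ and $\Pr(\hat\gamma\ge\gamma)\ge\pi$, where $\pi>0$. For $0<a<1/2$,*
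$$\Pr(\gamma\notin I_a)\le2\exp\Big(-\tfrac12\Big(\sqrt{j(a,\tfrac12)/\kappa}-\sqrt{2\log(1/\pi)}\Big)_+^2\Big).$$
*If $\kappa\le1/10$ and $\gamma$ is a median of the sampling distribution of $\hat\gamma$, then*
$$\Pr(\gamma\in I_a)\ge1-2a\qquad\text{for all }a\le1/20.$$

*Proof.* See Appendix C.2. *Sketch:* an observation of weight zero can be exchanged for any other at no cost in $d$. As a result, $M$ concentrates in $d$ with the constant of a standard Gaussian vector, whatever the law of the data. ∎

At $\beta=1$, the expected posterior variance is at least the sampling variance. At the same temperature, two laboratories are 99.9% certain of opposite answers to a given question with probability at most 6.4%, in any model. At $\beta=1/10$, every equal-tailed credible interval of level at least 90% is a confidence interval for the sampling median. Two independent replications then produce overlapping intervals with probability at least $(1-2a)^2$.

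**Finitely many samples.** For finite $m$, define

$$q^{(m)}_M=\arg\min_q\Big\{-\beta\sum_i\tilde w_i\,\mathbb E_{q(\Theta^m)}\Big[\log\frac1m\sum_{k=1}^mp(x_i|\Theta_k)\Big]+\mathsf{KL}[q;r]\Big\}.\tag{3}$$

Here $\tilde w_i=w_i\min(1,n/\sum_lw_l)$ caps the total weight at $n$. For $n$ unit weights this is exactly the PAC$^m$ posterior.

**Theorem 3.** *Suppose $|\log p(x|\theta)-\log p(x|\theta')|\le L$ for all $x,\theta,\theta'$. For every $m\ge2$, the rule (3) is $\kappa$-stable with*
$$\kappa=\beta\,(\beta+4L+2\log n+2).$$
*Hence Theorem 2 applies to it.*

*Proof.* See Appendix C.3. *Sketch:* write the loss as an integral of $m$-th powers of linear functionals of $q$, and argue as in Theorem 1 under the integral. ∎

For $m=1$, no fixed $\kappa$ works once $\beta\sqrt n\to\infty$, even with $L=\log2$ (Section 5).

**The posterior still learns.** A rule that always returns the prior is also stable, so we must check that (1) is informative. The choice $\alpha=1/2$ serves this purpose. Let $h^2(\theta)=1-\int\sqrt{p(\cdot|\theta)\,\nu}$ be the squared Hellinger distance to the data density $\nu$.

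**Theorem 4.** *Let $\alpha=1/2$ and $X_i\overset{\text{iid}}\sim\nu$.*

*(a) Suppose $p(x|\theta)\le B\nu(x)$ for all $x,\theta$, and $\beta\le\min\{1/10,\,1/(4\sqrt B)\}$. With the weights (2),*
$$\mathbb E\,\mathbb E_{q_M}[h^2]\le\inf_\rho\Big\{\frac54\,\mathbb E_\rho\,\mathsf{KL}[\nu;p(\cdot|\Theta)]+\frac5{2\beta n}\mathsf{KL}[\rho;r]\Big\}.$$

*(b) Let $\beta>0$ be fixed, and assume the following.*

- *$\mathcal T\subset\mathbb R^k$ is compact and convex, and $r$ has a continuous positive density.*
- *The first three $\theta$-derivatives of $\log p$ are uniformly bounded.*
- *There is an interior point $\theta_0$ such that $D(\theta)=1-\mathbb E_\nu\sqrt{p(X|\theta)/p(X|\theta_0)}$ is positive for all $\theta\ne\theta_0$.*
- *$2H-V\succ0$, where $H=-\mathbb E_\nu\nabla^2\log p$ and $V=\mathbb E_\nu[\nabla\log p\,\nabla\log p^\top]$ at $\theta_0$.*

*Then, with unit weights or the weights (2), the total variation distance between $q_M$ and*
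$$\mathsf{Normal}\Big(\theta_0+\frac1nH^{-1}\sum_iw_i\nabla\log p(X_i|\theta_0),\ \ \frac4{\beta n}(2H-V)^{-1}\Big)$$
*tends to zero in probability.*

*Proof.* See Appendix C.4. ∎

The last two conditions in (b) hold automatically in a well-specified identifiable model with nonsingular Fisher information. There $H=V$. So with unit weights and $(\alpha,\beta)=(1/2,4)$, the posterior is asymptotically the Bayesian one when such a model is right, and it dominates the sandwich covariance on every data set in any model.

**Both ingredients are needed.** The next two results are proved in Appendix C.5.

**Proposition 5.** *Let $\mathcal T$ be finite. Let $\ell$ be a continuous convex loss on its simplex, twice continuously differentiable in the interior. Suppose that, for every full-support prior and every closed segment of the simplex, the minimizers $q_w$ of $w\ell[q]+\mathsf{KL}[q;r]$ over the segment satisfy $\mathsf J[q_w,q_{w'}]\le\kappa(\sqrt w-\sqrt{w'})^2$. Then*
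$$\ell[q]\le-\kappa\log\mathbb E_q\big[e^{-\ell[\delta_\Theta]/\kappa}\big].$$

The ELBO loss $\mathbb E_q\,\ell[\delta_\Theta]$ lies above the right side, by Jensen's inequality. Among stable convex losses with given values at point masses, the log-average is therefore the closest to the ELBO.

**Proposition 6.** *For every $\alpha,\beta>0$ there are models, priors, iid data laws and hypotheses $A$, depending on $n$, such that with unit weights $q_M(A)$ converges in law to a fair $\{0,1\}$ variable.*

## 5 AN ILLUSTRATIVE TOY EXAMPLE

Return to the coin. Let $x,\theta\in\{\pm1\}$ and $p(x|\theta)=(1+cx\theta)/2$ with $0<c<1$. Take a uniform prior and fair data. Write $\mu=\mathbb E_q[\Theta]$, $S=\sum_iw_ix_i$ and $W=\sum_iw_i$.

The tempered Bayesian posterior solves
$$\operatorname{artanh}\mu=\beta S\operatorname{artanh}c.$$
With or without random weights, $S/\sqrt n$ is asymptotically normal. So $\mu$ tends in law to a fair sign whenever $\beta\sqrt n\to\infty$. The sampling variance tends to one while the reported variance tends to zero.

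The log-average posterior with $\alpha=1$ solves
$$\operatorname{artanh}\mu=\beta c\,\frac{S-c\mu W}{1-c^2\mu^2}.$$
The two sides have the same sign, so $|\mu|\le|S|/(cW)\to0$. Both laboratories report that the two coins are about equally good.

With unit weights and $S=0$, the posterior variance is one and $\partial\mu/\partial w_i=\beta cx_i/(1+\beta c^2n)$. Hence
$$\mathsf{IJ}=\beta\,\frac{u}{(1+u)^2},\qquad u=\beta c^2n.$$
This equals $\beta/4$ at $u=1$. The same calculation holds for any $\alpha$ if we take $p(x|\theta)\propto(1+cx\theta)^{1/\alpha}$.

## 6 RELATED WORK

The closest work concerns the predictive risk of these posteriors. Besides Morningstar et al. (2022), it includes Masegosa (2020), Sheth and Khardon (2020), Lai and Yao (2024), and the predictively oriented posteriors of McLatchie et al. (2025, 2026) and Javeed et al. (2026). The objective (1) is not new: the power $\alpha$ appears in Li and Gal (2017). Zecchin et al. (2022) study influence functions for a robust variant of PAC$^m$. We know of no earlier model-free, finite-sample comparison between the spread of these posteriors and their sampling variability.

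Existing corrections to posterior spread estimate a sandwich matrix (Müller, 2013), or tune the temperature by the bootstrap (Syring and Martin, 2019) or the infinitesimal jackknife (Tanaka, 2026; see also Giordano and Broderick, 2023). They aim at accurate calibration in regular problems. Our guarantees are one-sided, but hold at a fixed temperature without regularity.

The overlap criterion is due to Huggins and Miller (2024), who pursue it by bagging posteriors. Assumption-free guarantees are known for other methods that refit: bagging is stable (Soloff et al., 2024), and the hull of estimates from disjoint batches covers their sampling median (Kuchibhotla et al., 2024). We borrow that target from the latter paper.

Random likelihood weights go back to Newton and Raftery (1994). The link between exp-concavity and stability appears in Koren and Levy (2015). Lemma 4 adapts the argument of Maurey (1991) and the level-set proof of the Prékopa–Leindler inequality. Theorem 4(a) follows the method of Zhang (2006).

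## 7 CONCLUSION

The interchange of logarithm and average was proposed to improve prediction. It also limits how far the data can move the posterior, measured against the posterior's own spread. With one random reweighting, this gives finite-sample error bars under arbitrary misspecification. We leave open the best constants in Theorem 2 and the true dependence on $n$ in Theorem 3.

---

## A Quick Reference: Comparing Different Settings

| Loss | Weights | $\beta$ | Guarantee |
|---|---|---|---|
| ELBO | either | any fixed value | fails on the coin |
| Log-average (1) | unit | $\le4$ | sandwich $\preceq$ posterior covariance |
| Log-average (1) | random | $\le1$ | sampling $\preceq$ expected posterior covariance |
| Log-average (1) | random | $\le1/10$ | nominal coverage at levels $\ge90\%$ |
| PAC$^m$ (3), $m\ge2$ | random | $\le(40L+20\log n+30)^{-1}$ | nominal coverage at levels $\ge90\%$ |

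## B FAQ

**B.1 Does the interval cover the true parameter?** It covers the sampling median. By Theorem 2(c), it also covers, at an adjusted level, any value that the posterior median falls on each side of with probability at least $\pi$. No theorem valid for all priors can remove bias, since the prior may exclude the truth. In the setting of Theorem 4(b), the sampling median for a linear $g$ is $g(\theta_0)+o(n^{-1/2})$.

**B.2 What do the guarantees cost?** In a regular well-specified model with $\alpha=1/2$, intervals are asymptotically $2/\sqrt\beta$ times as wide as Bayesian ones. This factor is 1, 2 and about 6.3 in the three log-average rows of the table. The random weights triple the asymptotic variance of the center, because $\mathbb EZ^4=3$.

**B.3 How is this different from bagging?** A bagged posterior gets its extra width from disagreement among many fits. Here there is one fit, and its own width bounds the variation caused by both the data and the weights.

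**B.4 Are Gaussian variational families covered?** No. We need exact minimizers over a convex family of distributions. Examples are all distributions, or all mixtures of finitely many distributions chosen in advance.

## C Proofs

The lemmas are collected in C.6. We write $y_x=p(x|\cdot)^\alpha$ and $y_i=y_{x_i}$. Multiplying any $y_x$ by a positive constant does not change $q_M$.

### C.1 Stability

*Proof of Theorem 1.* (a) Let $q=q_M$, $q'=q_{M'}$ and $\rho_x=\mathbb E_{q'}[y_x]/\mathbb E_q[y_x]$. The directional derivative of the loss for $M$, at $q$ towards $q'$, is $\beta\sum_xM_x(1-\rho_x)$. Apply Lemma 1 in both directions and add. The divergences from $r$ cancel, leaving

$$\mathsf J[q,q']\le\beta\sum_x\big(M_x+M'_x-M_x\rho_x-M'_x/\rho_x\big).$$

Since $M_x\rho_x+M'_x/\rho_x\ge2\sqrt{M_xM'_x}$, the right side is at most $\beta\,d(M,M')^2$.

(b) We first check differentiability. Let $q^v\propto r\exp(\sum_iv_iy_i)$. By Lemma 2, $q_M=q^v$ whenever $v_i\,\mathbb E_{q^v}[y_i]=\beta w_i$ for all $i$, and at $w=1$ such a $v$ exists with positive entries. The Jacobian of the left side is
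$$\operatorname{diag}(v)\,\big(\operatorname{diag}(\mathbb E_{q^v}[y_i]/v_i)+\operatorname{Cov}_{q^v}[y]\big),$$
which is invertible. So $v$ is smooth in $w$ near $w=1$. The $y_i$ are bounded, so the first two posterior moments of $g$ are smooth as well.

It suffices to treat real $g$. Put $z_i=\sqrt{w_i}$. By Cauchy–Schwarz, $d^2$ is subadditive:
$$d\Big(\sum_iM_i,\sum_iM_i'\Big)^2\le\sum_id(M_i,M_i')^2.\tag{4}$$
So changing $z$ to $z'$ moves $M$ by at most $|z-z'|$. Apply (a) and Lemma 3 with $c=\mu$, and let $z'\to z$. This gives $|\nabla_z\mu|^2\le\beta\operatorname{Var}_{q_M}[g]$. At $w=1$ we have $\nabla_z=2\nabla_w$, which proves (b).

Section 5 attains equality in (b). A smaller constant in (a) would give a smaller one in (b), so both are sharp. ∎

### C.2 Sampling Guarantees

*Proof of Theorem 2.* (a) First let $g$ be real and bounded. Write $z_i=|Z_i|$ and $\mu=\mathbb E_{q_M}[g]$. For fixed data, stability, (4) and Lemma 3 show that $\mu$ is Lipschitz in $z$. Also $q_M$ is continuous in $z$ in total variation, by Pinsker's inequality. Lemma 3 therefore gives, for almost every $z$,
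$$|\nabla_z\mu|^2\le\kappa\operatorname{Var}_{q_M}[g].\tag{5}$$

Let $\mu_i$ be the value of $\mu$ with $z_i$ set to zero. It depends on neither $X_i$ nor $z_i$. The Efron–Stein inequality for the independent pairs $(X_i,z_i)$ gives
$$\operatorname{Var}[\mu]\le\sum_i\mathbb E(\mu-\mu_i)^2.$$
Fix every variable except $z_i$. Then $\mu-\mu_i$ is a Lipschitz function of $z_i\ge0$ that vanishes at zero. Its odd extension is Lipschitz and has Gaussian mean zero. The Gaussian Poincaré inequality gives $\mathbb E(\mu-\mu_i)^2\le\mathbb E(\partial\mu/\partial z_i)^2$. Sum over $i$ and use (5).

For unbounded $g$, truncate it to $[-k,k]$. This does not increase any posterior variance, and the posterior means converge almost surely as $k\to\infty$. Apply Fatou's lemma to $\frac12\mathbb E(\mu-\mu')^2$, where $\mu'$ is an independent copy. The vector case follows by taking linear combinations.

(b) Suppose $q_M(A)\le a$ and $q_{M'}(A)\ge b$. Data processing for the partition $\{A,A^c\}$ gives $\mathsf J[q_M,q_{M'}]\ge j(a,b)$. Hence $d(M,M')^2\ge j(a,b)/\kappa$, and Lemma 4 gives the inequality. The product bound follows from $(u+v)^2\le2u^2+2v^2$.

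(c) On the event $\hat\gamma\le\gamma$ we have $q_M(g\le\gamma)\ge1/2$. Apply (b) with $A=\{g\le\gamma\}$ and $b=1/2$ to bound $\Pr(q_M(g\le\gamma)\le a)$. Do the same for $\{g\ge\gamma\}$, and add the two bounds.

For the last claim, take $\pi=1/2$ and put $u=\log(1/a)\ge\log20$. Then $j(a,\frac12)/\kappa\ge4.5\,(u+\log0.95)$. So it suffices to check that
$$\sqrt{4.5\,(u+\log0.95)}\ge\sqrt{2\log2}+\sqrt{2u}.$$
At $u=\log20$, the left side exceeds $3.63$ and the right side is below $3.63$. After division by $\sqrt u$, the left side increases in $u$ and the right side decreases. ∎

### C.3 Finitely Many Samples

*Proof of Theorem 3.* The cap on the weights projects the vector $(\sqrt{M_x})_x$ onto the Euclidean ball of radius $\sqrt n$, so it does not increase $d$. We may thus assume that $M$ and $M'$ have mass at most $n$. Write $q,q'$ for their posteriors, $d=d(M,M')$ and $\mathsf J=\mathsf J[q,q']$.

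Rescale $y=p(x|\cdot)$ to take values in $[e^{-L},1]$. Put $\phi(t)=\mathbb E_q[e^{-ty/m}]$, and define $\psi(t)$ likewise for $q'$. Frullani's identity $-\log b=\int_0^\infty(e^{-tb}-e^{-t})\,dt/t$ shows that the loss at $x$ is, up to a constant,
$$\int_0^\infty\big(\phi(t)^m-e^{-t}\big)\frac{dt}t.$$
This is convex and continuous in $q$, so (3) has a unique minimizer. By dominated convergence, its derivative towards $q'$ is $\int m\phi^{m-1}(\psi-\phi)\,dt/t$. Lemma 1, applied in both directions, shows that $\mathsf J$ is finite and

$$\mathsf J\le\beta\sum_x\int_0^\infty K_x(t)\frac{dt}t,\qquad K_x=m\,\big(M_x\phi^{m-1}-M'_x\psi^{m-1}\big)(\psi-\phi).$$

We bound $K_x$ in two ways. By symmetry, assume $\psi\ge\phi$ at the given $t$. Both bounds are trivial unless $K_x>0$, so assume this too.

*Large $t$.* Put $\rho=(\phi/\psi)^{m-1}$. Then $1-\phi/\psi\le\frac{\log(1/\rho)}{m-1}\le\frac{1/\rho-1}{m-1}$. Therefore
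$$K_x\le\frac m{m-1}\,\psi^m(M_x\rho-M'_x)(1/\rho-1)\le2\exp(-te^{-L})\big(\sqrt{M_x}-\sqrt{M'_x}\big)^2.$$
We have $\int_{n^{-1/2}}^\infty\exp(-te^{-L})\,dt/t\le L+\frac12\log n+\frac12$. So the range $t\ge n^{-1/2}$ contributes at most $\beta d^2(2L+\log n+1)$.

*Small $t$.* The function $e^{-ty/m}$ has oscillation at most $t/m$. By Pinsker's inequality,
$$K_x\le m\,|M_x-M'_x|\,|\psi-\phi|\le|M_x-M'_x|\;t\sqrt{\mathsf J}/2.$$
Cauchy–Schwarz gives $\sum_x|M_x-M'_x|\le2\sqrt n\,d$. So the range $t\le n^{-1/2}$ contributes at most $\beta d\sqrt{\mathsf J}\le\frac12\mathsf J+\frac12\beta^2d^2$.

Add the two contributions and rearrange. ∎

### C.4 Contraction

*Proof of Theorem 4.* (a) Normalize $y_i=\sqrt{p(X_i|\cdot)/\nu(X_i)}$ and put $u_i=y_i-1$. For fixed $\theta$, we have $\mathbb Eu_i=-h^2$, $\mathbb Eu_i^2\le2h^2$ and $2\beta u_i\le1/2$. Since $(1-v)^{-1/2}\le1+\frac v2+\frac34v^2$ for $v\le1/2$,
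$$\mathbb Ee^{\beta w_iu_i}=\mathbb E(1-2\beta u_i)^{-1/2}\le1-\beta h^2+6\beta^2h^2\le e^{-0.4\beta h^2}.$$
The Donsker–Varadhan and Jensen inequalities now give
$$0.4\,\beta n\,\mathbb E\,\mathbb E_{q_M}[h^2]\le\mathbb E\Big[\beta\sum_iw_i\big(1-\mathbb E_{q_M}y_i\big)+\mathsf{KL}[q_M;r]\Big].$$
Because $1-t\le-\log t$, the bracket is at most the normalized objective at $q_M$, and hence at most its value at $\rho$. By Jensen's inequality, that value has expectation at most $\frac{\beta n}2\mathbb E_\rho\mathsf{KL}[\nu;p(\cdot|\Theta)]+\mathsf{KL}[\rho;r]$. Divide by $0.4\beta n$.

(b) Now normalize $y_i=\sqrt{p(X_i|\cdot)/p(X_i|\theta_0)}$, and put $a_i=\mathbb E_{q_M}y_i$. The $y_i$ are uniformly bounded above and away from zero, with three uniformly bounded derivatives. Since $\theta_0$ minimizes $D$, the score has mean zero there. Direct differentiation gives $\nabla^2D(\theta_0)=(2H-V)/4$. All limits below are in probability.

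*Consistency.* The prior conditioned on the ball of radius $1/n$ about $\theta_0$ has objective $O_P(\log n)$. Using $1-t\le-\log t$ again,
$$\mathbb E_{q_M}\Big[\frac1n\sum_iw_i(1-y_i)\Big]\le O_P\Big(\frac{\log n}n\Big).$$
The uniform law of large numbers gives $\mathbb E_{q_M}[D]\to0$. So $q_M$ concentrates at $\theta_0$, and $\max_i|a_i-1|\to0$.

*Shape.* By Lemma 2,
$$q_M\propto r\,e^{-\beta nD_n},\qquad D_n=\frac1n\sum_iw_i\,\frac{1-y_i}{a_i}.$$
The function $D_n$ and its first two derivatives converge uniformly to those of $D$. Its minimizer $\tilde\theta$ therefore tends to $\theta_0$. For some $c>0$, with probability tending to one, $D_n(\theta)-D_n(\tilde\theta)\ge c|\theta-\tilde\theta|^2$ on $\mathcal T$. By Taylor expansion and dominated convergence, the posterior law of $\sqrt n(\Theta-\tilde\theta)$ converges to $\mathsf{Normal}(0,\frac4\beta(2H-V)^{-1})$, both in total variation and in its first two moments.

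*Center.* The convergence of moments gives $a_i=y_i(\tilde\theta)+o_P(n^{-1/2})$, uniformly in $i$. The equation $\nabla D_n(\tilde\theta)=0$ then yields
$$\frac1n\sum_iw_i\nabla\log p(X_i|\tilde\theta)=o_P(n^{-1/2}).$$
Expand about $\theta_0$ and use $H\succ0$. This shows that $\tilde\theta$ is within $o_P(n^{-1/2})$ of the stated center. ∎

### C.5 Necessity

*Proof of Proposition 5.* Fix an interior $q$ and a direction $v$ with $\sum_\theta v_\theta=0$ and $\sum_\theta v_\theta^2/q_\theta=1$. Let $\ell_1$ and $\ell_2\ge0$ be the first two derivatives of $t\mapsto\ell[q+tv]$ at zero.

Given $w>0$, choose $r\propto q\exp(w\nabla\ell[q])$. On a short segment about $q$ in direction $v$, the minimizer at weight $w$ is then $t=0$. Keeping this prior fixed, the implicit function theorem gives $dt/dw=-\ell_1/(1+w\ell_2)$. Since $\mathsf J[q,q+tv]=t^2+o(t^2)$, the hypothesis implies
$$4w\ell_1^2\le\kappa(1+w\ell_2)^2.$$
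Take $w=1/\ell_2$, or let $w\to\infty$ if $\ell_2=0$. This gives $\ell_1^2\le\kappa\ell_2$, so $e^{-\ell/\kappa}$ is concave. Jensen's inequality finishes the proof. ∎

*Proof of Proposition 6.* Let $X=(T,S)$, with $T$ uniform on $\{1,\dots,n^3\}$ and $S$ an independent fair sign. The parameter is a vector of signs $\theta=(\sigma,b_1,\dots,b_{n^3})$. Under the prior they are independent, $\sigma$ is fair, and $r(b_t)\propto e^{-\beta b_t/2}$. Set
$$p(t,s|\theta)=C^{-1}\big(1+\tfrac12b_t\mathbf 1\{s=\sigma\}\big)^{1/\alpha}.$$
Here $C$ is a large constant, and the remaining probability goes to an outcome that never occurs.

With probability at least $1-1/n$, the $T_i$ are distinct. On that event, put $y_i=1+\frac12b_{T_i}\mathbf 1\{S_i=\sigma\}$ and $q\propto r\exp(\beta\sum_iy_i)$. Under $q$, given $\sigma=S_i$, the sign $b_{T_i}$ is fair. So $\mathbb E_qy_i=1$ for all $i$, and $q=q_M$ by Lemma 2. Summing out the $b_t$ gives
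$$\log\frac{q(\sigma=1)}{q(\sigma=-1)}=-\log\cosh(\beta/2)\sum_iS_i.$$
Take $A=\{\sigma=1\}$ and apply the central limit theorem. ∎

### C.6 Lemmas

The first three lemmas are standard. The fourth is the concentration inequality behind Theorem 2.

**Lemma 1 (Optimality).** *Let $q$ minimize $\ell+\mathsf{KL}[\cdot\,;r]$ over a convex family, and let $q'$ be another member. Suppose both have finite divergence from $r$, and $\ell$ has a finite directional derivative $\ell'$ at $q$ towards $q'$. Then*
$$\mathsf{KL}[q';q]\le\ell'+\mathsf{KL}[q';r]-\mathsf{KL}[q;r].$$

*Proof.* For $q_t=(1-t)q+tq'$,
$$\mathsf{KL}[q_t;r]=(1-t)\big(\mathsf{KL}[q;r]-\mathsf{KL}[q;q_t]\big)+t\big(\mathsf{KL}[q';r]-\mathsf{KL}[q';q_t]\big).$$
Optimality of $q$ and $\mathsf{KL}[q;q_t]\ge0$ give
$$\mathsf{KL}[q';q_t]\le\frac{\ell[q_t]-\ell[q]}t+\mathsf{KL}[q';r]-\mathsf{KL}[q;r].$$
Let $t\downarrow0$ and use lower semicontinuity of $\mathsf{KL}$. ∎

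**Lemma 2 (Fixed point).** *A distribution $q$ solves (1) if and only if $q\propto r\exp\big(\beta\sum_iw_iy_i/\mathbb E_qy_i\big)$.*

*Proof.* By the Gibbs variational principle, this equation says that $q$ minimizes the objective obtained by linearizing the loss at $q$. A solution of (1) does so by Lemma 1. The converse holds because a convex loss lies above its linearization. ∎

**Lemma 3 (Means).** *For real $g\in L^2(q)\cap L^2(q')$ and any constant $c$,*
$$(\mathbb E_qg-\mathbb E_{q'}g)^2\le\mathsf J[q,q']\cdot\tfrac12\big(\mathbb E_q(g-c)^2+\mathbb E_{q'}(g-c)^2\big).$$

*Proof.* The logarithmic mean is at most the arithmetic mean. So the densities satisfy $(q-q')^2\le\frac12(q+q')(q-q')\log(q/q')$. Apply Cauchy–Schwarz to $\int(g-c)(q-q')$. ∎

**Lemma 4 (Concentration of weighted data).** *Let the $X_i$ be independent, and let $M$ be given by (2). Let $E_0,E_1$ be sets of weighted data sets with $d(M_0,M_1)\ge t$ for all $M_0\in E_0$ and $M_1\in E_1$. Then*
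$$t\le\sqrt{2\log\frac1{\Pr(M\in E_0)}}+\sqrt{2\log\frac1{\Pr(M\in E_1)}}.$$

*Proof.* For $\omega=(x,z)$ and $\omega'=(x',z')$ with $z,z'\ge0$, put
$$c(\omega,\omega')=d(z^2\delta_x,z'^2\delta_{x'})^2=\begin{cases}(z-z')^2,&x=x',\\ z^2+z'^2,&x\ne x'.\end{cases}$$
In both cases $c\le z^2+z'^2$. Fix $s\in(0,1)$. We claim that, for bounded $f,g\ge0$ and $\omega_i=(X_i,|Z_i|)$,

$$f(\omega)^{1-s}g(\omega')^s\le e^{\frac{s(1-s)}2\sum_ic(\omega_i,\omega_i')}\ \text{ for all }\omega,\omega'\quad\Longrightarrow\quad(\mathbb Ef)^{1-s}(\mathbb Eg)^s\le1.\tag{6}$$

*Step 1: normalization for $n=1$.* We may assume that neither function vanishes identically. Since $c\le z^2+z'^2$, the hypothesis gives
$$\Big(\sup_{x,z}f\,e^{-sz^2/2}\Big)^{1-s}\Big(\sup_{x,z}g\,e^{-(1-s)z^2/2}\Big)^s\le1.$$
Replacing $(f,g)$ by $(f/A,\,gA^{(1-s)/s})$ for $A>0$ changes neither side of (6). So we may assume
$$f(x,z)\le e^{sz^2/2},\qquad g(x,z)\le e^{(1-s)z^2/2}.\tag{7}$$

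*Step 2: a single value of $x$.* Fix $x$. For $z>0$, put $F(z)=f(x,z)e^{-z^2/2}$ and $G(z)=g(x,z)e^{-z^2/2}$. Set $F(0)=G(0)=1$. Then $F,G\le1$ and
$$F(z)^{1-s}G(z')^s\le e^{-((1-s)z+sz')^2/2}\qquad\text{for all }z,z'\ge0.$$
For $z,z'>0$ this is the hypothesis with $x=x'$. If either is zero, it follows from (7).

For $u\in(0,1)$, the sets $\{F>u\}$ and $\{G>u\}$ are nonempty subsets of $[0,\infty)$. Any $z$ in the first and $z'$ in the second satisfy $(1-s)z+sz'\le\sqrt{2\log(1/u)}$. The Lebesgue measure of each set is at most its supremum, so
$$(1-s)\,|\{F>u\}|+s\,|\{G>u\}|\le\big|\{z\ge0:e^{-z^2/2}>u\}\big|.$$
Integrating over $u$ gives
$$(1-s)\int_0^\infty F+s\int_0^\infty G\le\int_0^\infty e^{-z^2/2}\,dz.$$
Normalize and average over $x$ to get $(1-s)\mathbb Ef+s\,\mathbb Eg\le1$. The AM–GM inequality gives (6) for $n=1$.

*Step 3: induction.* Fix the first $n-1$ coordinates of $\omega$ and $\omega'$, and apply the case $n=1$, rescaled by a constant, to the last coordinate. This shows that the averages of $f$ and $g$ over the last coordinate satisfy the hypothesis of (6) for $n-1$. So (6) holds for all $n$.

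*Step 4: conclusion.* Take $f=\mathbf 1\{M\in E_0\}$ and $g=e^{(1-s)t^2/2}\,\mathbf 1\{M\in E_1\}$. By (4), these satisfy the hypothesis of (6). With $u_k=-\log\Pr(M\in E_k)$, the conclusion reads
$$\frac{t^2}2\le\frac{u_0}s+\frac{u_1}{1-s}.$$
The infimum of the right side over $s\in(0,1)$ is $(\sqrt{u_0}+\sqrt{u_1})^2$. ∎
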